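# Stability and asymptotic normality of recursive $k$-medians under regular tails lighter than Cauchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive $k$-medians algorithm of Cardot, Cénac and Monnez moves the center nearest to each new observation by a step that depends on the size of its cluster. Its published convergence theorem assumes bounded data and clusters that grow at comparable rates, and gives no rate of convergence. We analyze the unmodified algorithm, for every $k$ and every dimension $d\ge2$, for smooth positive densities whose tails decay regularly and faster than Cauchy tails. These include all finite mixtures of nonsingular Gaussian laws and Student laws with more than one degree of freedom. From any distinct initial centers, almost surely, the centers stay bounded and separated and every cluster receives a positive proportion of the data. For step exponents in $(1/2,1)$, all but a vanishing proportion of the iterates are close to stationary points with positive semidefinite Hessian. If these points are nondegenerate, which holds generically, the algorithm converges to a local minimizer. Its averaged version is then asymptotically normal given the limit, and differs from the corresponding batch estimator by $o_P(n^{-1/2})$. The tail exponent is sharp: for $k\ge2$ and Student data with fewer than one degree of freedom, the iterates are unbounded with positive probability.

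## 1 Introduction

Sequential clustering algorithms, which go back to MacQueen (1967), read each observation once and store only the current centers. Cardot, Cénac and Monnez (2012) designed one for the $k$-medians criterion, which is less sensitive to outliers than the $k$-means criterion. Each center has its own step size, determined by the number of observations it has received, and the successive positions of each center are averaged. On large samples this estimator is expected to be as accurate as batch $k$-medians (see Godichon-Baggioni and Surendran, 2022). For $k=1$ the criterion is convex, and this was proved by Cardot, Cénac and Zitt (2013).

For $k\ge2$, Cardot, Cénac and Monnez (2012), using Monnez (2006), prove convergence to the set of stationary points. They assume that the data are bounded, which excludes heavy tails. They also assume that the ratios between the $k$ step sizes stay bounded. This is a hypothesis on the unknown trajectory: no cluster may be starved of observations. Their conclusion does not exclude saddle points.

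Similar restrictions appear for sequential $k$-means. The theorem of Pagès (1998) concerns compactly supported laws and is conditional on the centers remaining separated (see also Patra, 2011). Dasgupta, Mahajan and So (2022) treat center-dependent steps for bounded data, but replace the rule based on cluster sizes by a modified one.

We prove stability and absence of starvation from hypotheses on the density alone, namely positivity, smoothness and a regular decay faster than that of the Cauchy law. Decrease of the criterion is not enough for this, since the criterion stays bounded when a center goes to infinity. The main tool is a geometric inequality. Order the centers by their distance to the origin. Whenever this list has a large gap, the first center beyond the gap is pulled inward, wherever the more distant centers are. No comparison between step sizes is needed, and the Cauchy exponent appears as the exact threshold.

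For step exponents in $(1/2,1)$ and under a bound on the gradient of the density, we then show that strict saddle points are avoided, even when they are not isolated. At a nondegenerate limit, the averaged estimator has the same first order expansion as the batch estimator. Classical results on the avoidance of unstable points are due to Pemantle (1990) and Brandière and Duflo (1996). To handle random steps and discontinuous updates, we adapt instead the comparison of two trajectories used by Jin et al. (2017). The averaging argument follows Polyak and Juditsky (1992) and Pelletier (2000). The limit law is the analogue of the one found by Pollard (1982) for batch $k$-means.

Section 2 describes the algorithm. Section 3 gives the almost sure results and discusses their hypotheses. Section 4 deals with the averaged estimator. All proofs are in the Appendix.

## 2 The recursive $k$-medians algorithm

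### 2.1 Context and notation

Let $Z_1,Z_2,\dots$ be independent copies of a random vector $Z$ with density $f$ on $\mathbb R^d$, $d\ge2$. The Euclidean norm is written $|\cdot|$. For $x=(x^1,\dots,x^k)\in\mathbb R^{dk}$, the $k$-medians criterion is
$$g(x)=\mathbb E\Big[\min_r|Z-x^r|-|Z|\Big].$$
Subtracting $|Z|$ makes $g$ finite without any moment condition.

Let $\mathcal D$ be the set of configurations with $k$ distinct centers. For $x\in\mathcal D$, let
$$V_r(x)=\{z:|z-x^r|\le|z-x^j|\text{ for all }j\}.$$
We write $I_r(\cdot\,;x)$ for the indicator of this cell, and put
$$p_r(x)=\mathbb P(Z\in V_r(x)),\qquad G_r(x,z)=I_r(z;x)\frac{x^r-z}{|x^r-z|},\qquad G=(G_1,\dots,G_k).$$
By dominated convergence, $g$ is $C^1$ on $\mathcal D$, with $\nabla_rg(x)=\mathbb E\,G_r(x,Z)$. The set of stationary points is $\mathcal S=\{x\in\mathcal D:\nabla g(x)=0\}$.

### 2.2 The algorithm and its averaged version

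Fix $c_\gamma,c_\alpha>0$ and $1/2<\alpha\le1$. Put $\gamma(t)=c_\gamma(1+c_\alpha t)^{-\alpha}$ and $\gamma_n=\gamma(n)$. Starting from any $X_1\in\mathcal D$, define
$$X_{n+1}^r=X_n^r-a_n^rG_r(X_n,Z_n),\qquad a_n^r=\gamma(N_n^r),\qquad N_n^r=1+\sum_{\ell<n}I_r(Z_\ell;X_\ell).\tag{1}$$
The averaged centers are
$$\bar X_n^r=\frac1{N_n^r}\Big(X_1^r+\sum_{\ell<n}I_r(Z_\ell;X_\ell)X_{\ell+1}^r\Big).\tag{2}$$
This is the procedure of Cardot, Cénac and Monnez (2012), who take $\alpha=3/4$. Their normalization of the norm only changes $c_\gamma$. We take $X_1$ deterministic. A random $X_1$ independent of $(Z_n)$ is handled by conditioning.

## 3 Almost sure behavior of the algorithm

### 3.1 Two convergence theorems

We use the following hypotheses.

- **(H1)** The density $f$ is bounded, everywhere positive and of class $C^1$.
- **(H2)** There are $\kappa\in(0,1)$ and $R_0>0$ such that
$$-\langle z,\nabla f(z)\rangle\ \ge\ (d+1)f(z)+\kappa|z|\,|\nabla f(z)|\qquad\text{for }|z|\ge R_0 .$$
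- **(H3)** $|\nabla f(z)|=O(|z|^{-d-2})$ as $|z|\to\infty$.

**Theorem 1.** *Assume (H1), (H2) and $1/2<\alpha\le1$. Then $\mathcal S$ is a nonempty compact subset of $\mathcal D$, and the centers of every $x\in\mathcal S$ have norm at most $(20/\kappa^2)^kR_0$. In particular $p_*=\min_{x\in\mathcal S}\min_rp_r(x)>0$. Almost surely, $(X_n)$ is bounded, $g(X_n)$ converges, and*
$$\operatorname{dist}(X_n,\mathcal S)\to0,\qquad\liminf_{n\to\infty}\frac{N_n^r}n\ge p_*\quad(r=1,\dots,k).$$

Under (H1)–(H3), $g$ is $C^2$ on $\mathcal D$ (Lemma 5). Let $H(x)$ be its Hessian, and let
$$\mathcal S_+=\{x\in\mathcal S:H(x)\text{ is positive semidefinite}\}.$$

**Theorem 2.** *Assume (H1)–(H3) and $1/2<\alpha<1$. Almost surely, for every $\varepsilon>0$,*
$$\#\{\ell\le n:\operatorname{dist}(X_\ell,\mathcal S_+)\ge\varepsilon\}=O(n^\alpha\log^2n).$$

Neither theorem requires the stationary points to be isolated.

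### 3.2 Comments on the hypotheses

Hypothesis (H2) gives $|z||\nabla f|\ge f$, and therefore $-\langle z,\nabla f\rangle\ge(d+1+\kappa)f$. Thus
$$t\mapsto t^{d+1+\kappa}f(tz)\ \text{ is nonincreasing on }\{t>0:|tz|\ge R_0\}.\tag{3}$$
In particular $f(z)=O(|z|^{-d-1-\kappa})$ and $\mathbb E|Z|<\infty$. The variance may be infinite. The last term of (H2) also keeps the angle between $z$ and $-\nabla f(z)$ away from $\pi/2$, as in the curvature condition of Jarner and Hansen (2000).

Suppose that $f=\phi(q)$, with $q(z)=\langle z-m,B(z-m)\rangle$ and $B$ positive definite. At infinity, $-\langle z,\nabla f\rangle\sim-2q\phi'(q)$ and $|z||\nabla f|=O(q|\phi'(q)|)$. The ratio $-2q\phi'(q)/\phi(q)$ tends to $\infty$ for a Gaussian law, and to $d+\nu$ for a Student law with $\nu$ degrees of freedom. Hence (H1)–(H3) hold for Gaussian laws and for Student laws with $\nu>1$. By the triangle inequality they hold for all finite mixtures of such laws, whatever the locations and scatter matrices. They are also preserved under contamination by a compactly supported $C^1$ density.

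The constant $d+1$ in (H2) cannot be lowered.

**Theorem 3.** *Let $Z$ have a multivariate Student law with $\nu$ degrees of freedom. Let $k\ge2$, $1/2<\alpha\le1$ and $X_1\in\mathcal D$. If $\nu>1$, then $(X_n)$ is almost surely bounded. If $\nu<1$, it is unbounded with positive probability.*

We do not treat $\nu=1$, and we do not know whether a finite first moment alone could replace (H2). Hypothesis (H1) excludes bounded supports, so Theorem 1 does not contain the theorem of Cardot, Cénac and Monnez (2012). Some restriction of this kind is needed for arbitrary starting points: with bounded data, a center placed far enough away is never updated.

## 4 Asymptotic normality of the averaged algorithm

For $x\in\mathcal S$, let $\Sigma(x)=\mathbb E[G(x,Z)G(x,Z)^\top]$.

**Theorem 4.** *Assume (H1)–(H3) and $1/2<\alpha<1$. Let $x_*\in\mathcal S$ be such that $H=H(x_*)$ is positive definite. Then the event $E_*=\{X_n\to x_*\}$ has positive probability. Under $\mathbb P(\cdot\mid E_*)$,*
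$$\sqrt n(\bar X_n-x_*)=-H^{-1}\frac1{\sqrt n}\sum_{\ell\le n}G(x_*,Z_\ell)+o_P(1)\ \Longrightarrow\ \mathcal N\big(0,H^{-1}\Sigma(x_*)H^{-1}\big).\tag{4}$$
*If $\hat x_n$ minimizes $\sum_{\ell\le n}\min_r|Z_\ell-x^r|$ over a sufficiently small fixed closed ball around $x_*$, then $\bar X_n-\hat x_n=o_P(n^{-1/2})$ under the same conditional law.*

**Corollary 1.** *Assume (H1)–(H3), $1/2<\alpha<1$, and that $H(x)$ is invertible for all $x\in\mathcal S_+$. Then $g$ has finitely many local minimizers in $\mathcal D$. Almost surely, $X_n$ and $\bar X_n$ converge to the same one of them. Each is the limit with positive probability, and (4) holds at each.*

The limiting covariance does not depend on $c_\gamma$, $c_\alpha$ or $\alpha$. This agrees with the weak sensitivity to $c_\gamma$ seen in the simulations of Cardot, Cénac and Monnez (2012). The nondegeneracy assumption is generic in the following sense.

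**Proposition 1.** *Let $f$ satisfy (H1)–(H3) and let $\varepsilon>0$. There are smooth compactly supported functions $\varphi_1,\varphi_2,\dots$, with zero integrals and $\sum_i|\varphi_i|\le\varepsilon f$, such that $f_t=f+\sum_it_i\varphi_i$ satisfies (H1)–(H3) for all $t\in[-1,1]^{\mathbb N}$. If the $t_i$ are independent and uniform, then almost surely every stationary point of the criterion of $f_t$ has an invertible Hessian.*

## Appendix: Proofs

Let $\mathcal F_n=\sigma(Z_1,\dots,Z_{n-1})$. The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Preliminaries

Only (H1) is used in this subsection. Given $\mathcal F_n$ and $X_n\in\mathcal D$, the index of the center that moves and the direction of its move have a positive joint density on $\{1,\dots,k\}\times S^{d-1}$. Since $d\ge2$, it follows that almost surely $X_n\in\mathcal D$ for all $n$.

We have $a_n^r\ge\gamma_n$. Each center uses each step length at most once, so
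$$\sum_n|X_{n+1}-X_n|^2\le\Gamma:=k\sum_m\gamma_m^2<\infty.\tag{5}$$
Hence the martingale part of $(X_n)$ is bounded in $L^2$ and converges almost surely.

For $y\ne0$,
$$|y+h|\le|y|+\frac{\langle y,h\rangle}{|y|}+\frac{|h|^2}{2|y|}.\tag{6}$$
As $f$ is bounded and $d\ge2$, we have $\sup_y\mathbb E|Z-y|^{-1}<\infty$. Applying (6) on each cell of $x\in\mathcal D$ gives
$$g(x+h)\le g(x)+\langle\nabla g(x),h\rangle+C|h|^2,$$
as in Cardot, Cénac and Monnez (2012). Therefore
$$g(X_{n+1})\le g(X_n)-\gamma_n|\nabla g(X_n)|^2+\zeta_n+C|X_{n+1}-X_n|^2,\tag{7}$$
where $\mathbb E[\zeta_n\mid\mathcal F_n]=0$ and $\mathbb E[\zeta_n^2\mid\mathcal F_n]\le\mathbb E[|X_{n+1}-X_n|^2\mid\mathcal F_n]$.

**Lemma 1.** *For every $B>0$ there is $\varepsilon>0$ such that $x\in\mathcal D$, $|x|\le B$ and $|\nabla g(x)|\le\varepsilon$ imply $\min_{i\ne j}|x^i-x^j|\ge\varepsilon$.*

*Proof.* Otherwise there is a convergent sequence $x_m\in\mathcal D$ with $\nabla g(x_m)\to0$, in which at least two centers tend to the same point $y$. The cells of the centers tending to $y$ eventually cover a fixed ball around $y$. Along a subsequence, one of these cells, with index $i$, has probability at least $c$.

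Let $j\ne i$ be such that $x_m^j\to y$. We may assume that $e_m=(x_m^i-x_m^j)/|x_m^i-x_m^j|$ converges to some $e$. On $V_i(x_m)$ we have $\langle z-x_m^i,e_m\rangle\ge-|x_m^i-x_m^j|/2$, and this bound tends to $0$. By dominated convergence,
$$-\langle\nabla_ig(x_m),e_m\rangle=\mathbb E\Big[I_i(Z;x_m)\frac{|\langle Z-y,e\rangle|}{|Z-y|}\Big]+o(1).$$
The fraction is almost surely positive and the cell has probability at least $c$. So the right side stays away from $0$, a contradiction. ∎

**Lemma 2.** *Almost surely on the event that $(X_n)$ is bounded, $g(X_n)$ converges, $\sum_n\gamma_n|\nabla g(X_n)|^2<\infty$, and all limit points of $(X_n)$ belong to $\mathcal S$.*

*Proof.* Work on $\{\sup_n|X_n|\le B\}$. The first two claims follow from (5) and (7), since $\sum\zeta_n$ converges.

Take $\varepsilon$ from Lemma 1. By Kronecker's lemma, the number of $\ell\le n$ with $|\nabla g(X_\ell)|>\varepsilon$ is $o(1/\gamma_n)$, hence $o(n)$. At all other times each cell contains the ball of radius $\varepsilon/2$ around its center, so $p_r(X_\ell)\ge c$. The martingale law of large numbers gives
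$$N_n^r=\sum_{\ell<n}p_r(X_\ell)+o(n).\tag{8}$$
Thus $\liminf N_n^r/n>0$, and $|X_{n+1}-X_n|\le C\gamma_n$ for large $n$.

By Lemma 1 and continuity, $\mathcal S_B=\mathcal S\cap\{|x|\le B\}$ is compact. For the same reasons, given $\delta>0$, $|\nabla g|$ is bounded away from $0$ on
$$\{x\in\mathcal D:|x|\le B,\ \operatorname{dist}(x,\mathcal S_B)\ge\delta\}.$$
The sum of the $\gamma_n$ over the times spent in this set is therefore finite, and so is the total length of the steps taken from it. Since $\sum\gamma_n=\infty$, the sequence is outside this set infinitely often. As the steps tend to $0$, we get $\limsup\operatorname{dist}(X_n,\mathcal S_B)\le\delta$. ∎

**Lemma 3.** *Let $O\subset\mathcal D$ be open and nonempty, and let $\varepsilon>0$. With positive probability there is a time $n$ such that $X_n\in O$, all later steps are shorter than $\varepsilon$, and $\sup_{\ell\ge n}g(X_\ell)\le g(X_n)+\varepsilon$.*

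*Proof.* Take $x\in O$. Since $d\ge2$, $(\gamma_i)$ is bounded and $\sum\gamma_i=\infty$, for all large $m$ we can write $x^r-X_1^r=\sum_{i\le m}\gamma_iv_i^r$ with unit vectors $v_i^r$. The successive indices and directions have a positive joint density. So with positive probability each center has moved exactly $m$ times at time $n=km+1$, and $X_n\in O$.

The squared lengths of all later steps then sum to at most $k\sum_{i>m}\gamma_i^2$. For $m$ large, (7) and Doob's inequality give the remaining claims with conditional probability at least $1/2$. ∎

### A.2 Proof of Theorem 1

Put $\Lambda=20/\kappa^2$. The following lemma is the key estimate.

**Lemma 4.** *Assume (H1) and (H2). Let $x\in\mathcal D$, $L\ge R_0$ and $|x^r|\ge\Lambda L$. Suppose that each other center satisfies $|x^j|\le L$ or $|x^j|\ge|x^r|$. Then $\langle\nabla_rg(x),x^r\rangle>0$.*

*Proof.* A dilation preserves (H2), with $R_0$ rescaled. We may therefore assume that $x^r=e$ is a unit vector and that $R_0\le L\le\kappa^2/20$. We must show that
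$$J:=\int_{V_r(x)}\frac{\langle z-e,e\rangle}{|z-e|}f(z)\,dz<0.$$

Let $\mathcal C$ be the set of points at least as close to $e$ as to every center of norm at least $1$. This set is convex, contains $0$, and has $e$ in its interior. If $|a|\le L$, then $|z-a|^2-|z-e|^2\ge2\langle z,e\rangle-2L|z|-1$. Hence
$$\mathcal C\cap\{z:2\langle z,e\rangle\ge1+2L|z|\}\ \subset\ V_r(x)\ \subset\ \mathcal C.\tag{9}$$

On the half-space $\langle z,e\rangle>0$, write $z=(e+w)/s$ with $w\perp e$ and $s>0$. Then $dz=s^{-d-1}ds\,dw$ and
$$\frac{\langle z-e,e\rangle}{|z-e|}=\chi_w(1-s),\qquad\text{where }\chi_w(u)=\frac u{\sqrt{u^2+|w|^2}}.$$
The function $\chi_w$ is odd, so we compare the points $s=1-u$ and $s=1+u$. Put
$$\omega=\sqrt{1+|w|^2},\qquad F(s,w)=s^{-d-1}(\mathbf 1_{\mathcal C}f)\Big(\frac{e+w}s\Big).$$
By (3), and because $\mathcal C$ is convex and contains $0$, the function $s^{-\kappa}F(s,w)$ is nondecreasing in $s\in(0,2]$. So for $0<u<1$,
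$$F(1-u,w)\le(1-u)^\kappa F(1,w),\qquad F(1+u,w)\ge F(1,w).$$

The integrand of $J$ is positive only where $0<s<1$, and the inequality in (9) reads $s\le2-2L\omega$. Use the right inclusion of (9) for the positive part of the integrand, and the left inclusion for its negative part. This gives
$$J\le\int F(1,w)\Big[\int_0^1\chi_w(u)(1-u)^\kappa\,du-\int_0^{(1-2L\omega)_+}\chi_w(u)\,du\Big]dw.$$
On $[0,1]$ we have $u/\omega\le\chi_w(u)\le1/\omega$. Moreover
$$\int_0^1u\big(1-(1-u)^\kappa\big)du=\frac12-\frac1{(\kappa+1)(\kappa+2)}\ge\frac\kappa3 .$$
Therefore
$$J\le\int F(1,w)\Big(2L-\frac\kappa{3\omega}\Big)dw.\tag{10}$$

It remains to control large values of $w$. If $z=e+w$ and $|w|\ge1/\kappa$, then (H2) gives
$$\langle w,\nabla f(z)\rangle\le\langle z,\nabla f(z)\rangle+|\nabla f(z)|\le-(d+1)f(z).$$
Since $\mathcal C$ is convex and contains $e$, the function $t^{d+1}F(1,tv)$ is thus nonincreasing on $[1/\kappa,\infty)$ for every unit vector $v\perp e$.

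In polar coordinates on $e^\perp$, the measure $F(1,w)\,dw$ has, on this range, radial density $t^{-3}$ times a nonincreasing function. Its total mass $m_0$ is finite and positive. Its mass on $\{1/\kappa\le|w|\le2/\kappa\}$ is at least three times its mass on $\{|w|>2/\kappa\}$. So at least $3m_0/4$ lies where $\omega\le\sqrt5/\kappa$, and
$$\int\frac{F(1,w)}\omega\,dw\ge\frac{3\kappa}{4\sqrt5}\,m_0\ge\frac\kappa3\,m_0.$$
By (10), $J\le(2L-\kappa^2/9)m_0<0$. ∎

**Step 1: the stationary set.** Let $\rho_1(x)\le\dots\le\rho_k(x)$ be the ordered norms of the centers, and put $\rho_0=0$. If $x\in\mathcal S$, Lemma 4 gives $\rho_j(x)<\Lambda\max(R_0,\rho_{j-1}(x))$ for every $j$. Hence $\rho_k(x)\le\Lambda^kR_0$. By Lemma 1, $\mathcal S$ is a compact subset of $\mathcal D$.

**Step 2: boundedness.** We show by induction on $j$ that $\sup_n\rho_j(X_n)<\infty$ almost surely. Let $r=r(n)$ be the index of the center of rank $j$ at time $n$, with ties broken by index. Put
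$$\xi_n=\Big\langle X_{n+1}^{r}-X_n^{r},\frac{X_n^{r}}{|X_n^{r}|}\Big\rangle,\qquad M_n=\sum_{\ell<n}\big(\xi_\ell-\mathbb E[\xi_\ell\mid\mathcal F_\ell]\big),$$
with $\xi_n=0$ if $X_n^r=0$. By (5), the martingale $(M_n)$ is bounded in $L^2$, so $\sup_n|M_n|<\infty$ almost surely.

The rest of the argument is pathwise. Let $L=\max(R_0,\sup_n\rho_{j-1}(X_n))$, which is finite by induction, and let $T=\Lambda L+2\gamma_1$. Suppose that $\rho_j(X_n)>T$. Lemma 4 gives $\mathbb E[\xi_n\mid\mathcal F_n]\le0$. After the step, the $j-1$ centers of lower rank have norm at most $L+\gamma_1\le|X_{n+1}^r|$. Thus $\rho_j(X_{n+1})\le|X_{n+1}^r|$, and (6) yields
$$\rho_j(X_{n+1})\le\rho_j(X_n)+M_{n+1}-M_n+\frac{|X_{n+1}-X_n|^2}{2R_0}.$$
Summing over each excursion above $T$, we obtain
$$\sup_n\rho_j(X_n)\le\max\big(\rho_j(X_1),T+\gamma_1\big)+2\sup_n|M_n|+\frac\Gamma{2R_0}<\infty.$$

**Step 3: conclusion.** Lemma 2 now applies with probability one. It shows that $\mathcal S\ne\emptyset$, that $g(X_n)$ converges and that $\operatorname{dist}(X_n,\mathcal S)\to0$. The functions $p_r$ are continuous and positive on $\mathcal D$, so (8) gives $\liminf N_n^r/n\ge p_*>0$. ∎

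### A.3 Regularity of the criterion

**Lemma 5.** *Under (H1)–(H3), $g$ is $C^2$ on $\mathcal D$. Uniformly for $x$ in a compact subset of $\mathcal D$ and for small $h$,*
$$|p_r(x+h)-p_r(x)|+\mathbb E|G(x+h,Z)-G(x,Z)|^2\le C|h|,\tag{11}$$
$$|\nabla g(x+h)-\nabla g(x)-H(x)h|\le C|h|^2\log(1/|h|).\tag{12}$$

*Proof.* Fix $r$, and put $y=x^r$, $\tilde x=x+h$ and $\delta=|h|$. Write $z=y+v/s$ with $v\in S^{d-1}$ and $s>0$. Then $f(z)\,dz=\psi(v,s)\,ds\,dv$, where $\psi(v,s)=s^{-d-1}f(y+v/s)$. By (3) and (H3), $\psi\le C$ and $|\partial_s\psi|\le C/s$.

In these coordinates $V_r(\tilde x)=\{s\ge s_h(v)\}$, where
$$s_h(v)=\max_j\langle v,b_j(h)\rangle,\qquad b_r=0,\qquad b_j(h)=\frac{2(\tilde x^j-\tilde x^r)}{|\tilde x^j-y|^2-|\tilde x^r-y|^2}\quad(j\ne r).$$
The $b_j$ are smooth near $0$, and the vectors $b_j(0)$ are distinct. In particular $|s_h-s_0|\le C\delta$. So the symmetric difference of $V_r(\tilde x)$ and $V_r(x)$ has probability $O(\delta)$ and lies at distance at least $c$ from $y$.

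Let $u(y,z)=(y-z)/|y-z|$. We have $|u(y+h^r,z)-u(y,z)|\le2\min(1,\delta/|z-y|)$, and (11) follows. The same bounds give
$$\nabla_rg(\tilde x)-\nabla_rg(x)=\int_{V_r(x)}\big(u(y+h^r,z)-u(y,z)\big)f(z)\,dz+\int v\int_{s_0(v)}^{s_h(v)}\psi(v,s)\,ds\,dv+O(\delta^2).$$
In the first integral, linearizing $u$ makes an error of order $\min(\delta/|z-y|,\delta^2/|z-y|^2)$. Its integral against $f$ is $O(\delta^2\log(1/\delta))$, since $d\ge2$.

For the second integral, let $\beta(v)=\min_{i\ne j}|\langle v,b_i(0)-b_j(0)\rangle|$. The set $\{\beta\le t\}$ has measure $O(t)$. Let $j(v)$ be the index, almost everywhere unique, that attains the maximum in $s_0(v)$. We compare the inner integral with
$$\psi(v,s_0(v))\,\langle v,Db_{j(v)}(0)h\rangle,$$
which is linear in $h$ and is taken to be $0$ when $j(v)=r$. Fix $C_1$ large.

- The directions with $\beta(v)\le C_1\delta$ contribute a total error $O(\delta^2)$.
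- For the other directions, $j(v)$ also attains the maximum in $s_h(v)$. If $j(v)=r$, the error is zero. Otherwise $s_0(v)\ge\beta(v)$ and $s_h(v)\ge\beta(v)/2$, so the error is $O(\delta^2/\beta(v))$. Its integral over these directions is $O(\delta^2\log(1/\delta))$.

This proves (12). Finally, (12) shows that each column of $H$ is a locally uniform limit of continuous difference quotients, so $H$ is continuous. ∎

### A.4 Proof of Theorem 2

**Step 1: an enlarged state.** The pair $W_n=(X_n,N_n/n)$ is a time-inhomogeneous Markov chain. It satisfies $W_{n+1}=W_n+\gamma_nU_n(W_n,Z_n)$, where for $w=(x,q)$
$$U_n(w,z)=\Big(\Big(-\frac{\gamma(nq_r)}{\gamma(n)}G_r(x,z)\Big)_r,\ \Big(\frac{I_r(z;x)-q_r}{(n+1)\gamma_n}\Big)_r\Big).$$

Fix $w_*=(x_*,q_*)$ with $x_*\in\mathcal S\setminus\mathcal S_+$ and $q_*\in(0,1]^k$. Let $D$ be block diagonal with blocks $q_{*r}^{-\alpha}\mathrm{Id}_d$, and let $A=\operatorname{diag}(-DH(x_*),0)$. In this proof we use the inner product with matrix $\operatorname{diag}(D^{-1},\mathrm{Id}_k)$. For this inner product $A$ is self-adjoint, and its largest eigenvalue $\lambda$ is positive.

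Choose $\mu\in(3\lambda/4,\lambda)$ larger than all other eigenvalues. Let $\theta>0$ be the distance from $\mu$ to the spectrum of $A$, and put $\eta=\theta/4\le\lambda/4$. Let $\Pi$ be the orthogonal projection on the eigenspace of $\lambda$, and let $Q(y)=|\Pi y|^2-|y-\Pi y|^2$. Then
$$\langle\nabla Q(y),(A-\mu)y\rangle\ge2\theta|y|^2,\qquad|\nabla Q(y)|=2|y|.\tag{13}$$

We have $\nabla g(x_*)=0$ and $n\gamma_n\to\infty$. Also $\gamma(nq)/\gamma(n)\to q^{-\alpha}$ locally in $C^1$. By Lemma 5, for $\delta$ small, $n$ large and $w,w'$ in the ball $\mathcal B=B(w_*,3\delta)$,
$$\begin{aligned}\big|\mathbb E[U_n(w,Z)-U_n(w',Z)]-A(w-w')\big|&\le\eta|w-w'|,\\ \mathbb E|U_n(w,Z)-U_n(w',Z)|^2&\le C|w-w'|.\end{aligned}\tag{14}$$

For each $n$, let $n^+$ be the first integer such that $\sum_{n\le\ell<n^+}\gamma_\ell\ge(4/\mu)\log n$. Then $n^+-n=O(n^\alpha\log n)$.

**Step 2: two nearby trajectories separate.** Let $m=n+O(1)$, with $m\ge n$. Let $\pi(w)$ be the probability that the chain started from $w$ at time $m$ leaves $\mathcal B$ by time $n^+$. We claim that there is $K\ge1$ such that, for large $n$ and $w,w'\in\mathcal B$,
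$$|w-w'|\ge K\gamma_m\ \text{ and }\ Q(w-w')\ge\tfrac12|w-w'|^2\quad\Longrightarrow\quad\pi(w)+\pi(w')\ge\tfrac12.\tag{15}$$

Run the two chains with the same observations. Let $\Delta_\ell$ be their difference, and let $\sigma$ be the first time one of them is outside $\mathcal B$. By (14), for $m\le\ell<\sigma$,
$$\Delta_{\ell+1}=\Delta_\ell+\gamma_\ell(A\Delta_\ell+e_\ell+\xi_\ell).$$
Here $e_\ell$ is $\mathcal F_\ell$-measurable with $|e_\ell|\le\eta|\Delta_\ell|$, while $\mathbb E[\xi_\ell\mid\mathcal F_\ell]=0$ and $\mathbb E[|\xi_\ell|^2\mid\mathcal F_\ell]\le C|\Delta_\ell|$.

Put $s_\ell=(\mathbb E[|\Delta_\ell|^2;\sigma>\ell])^{1/2}$. Then $s_{\ell+1}^2\le(1+\frac54\lambda\gamma_\ell)^2s_\ell^2+C\gamma_\ell^2s_\ell$, so that
$$s_{\ell+1}\le(1+\tfrac54\lambda\gamma_\ell)s_\ell+C\gamma_\ell\gamma_m .$$
As $|\Delta_m|\ge\gamma_m$, this gives $s_\ell\le C|\Delta_m|\prod_{m\le i<\ell}(1+\frac54\lambda\gamma_i)$.

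Define
$$P_\ell=\prod_{m\le i<\ell}(1+\mu\gamma_i),\qquad M_\ell=\sum_{m\le i<\ell\wedge\sigma}\frac{\gamma_i\xi_i}{P_{i+1}}.$$
Since $(1+\mu\gamma)^2\ge(1+\frac54\lambda\gamma)(1+\frac14\lambda\gamma)$, Doob's inequality gives
$$\mathbb E\sup_\ell|M_\ell|^2\le C\gamma_m|\Delta_m|\sum_{i\ge m}\gamma_i\prod_{m\le j\le i}(1+\tfrac14\lambda\gamma_j)^{-1}\le C\gamma_m|\Delta_m|,$$
because the last series telescopes. Fix a small $c_0\le1/5$. For $K$ large, the event $\{\sup_\ell|M_\ell|\le c_0|\Delta_m|\}$ has probability at least $1/2$. We work on this event.

The sequence $Y_\ell=\Delta_\ell/P_\ell-M_\ell$ satisfies, for $\ell<\sigma$,
$$Y_{\ell+1}=Y_\ell+\frac{\gamma_\ell}{1+\mu\gamma_\ell}\big((A-\mu)Y_\ell+e'_\ell\big),\qquad|e'_\ell|\le\eta|Y_\ell|+C|M_\ell|.$$
Suppose that $Q(Y_\ell)\ge|\Delta_m|^2/2$. Then $|Y_\ell|\ge|\Delta_m|/\sqrt2$, so $|e'_\ell|\le\theta|Y_\ell|/2$ if $c_0$ was chosen small enough. By (13),
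$$Q(Y_{\ell+1})-Q(Y_\ell)\ge\frac{\gamma_\ell}{1+\mu\gamma_\ell}(\theta-C\gamma_\ell)|Y_\ell|^2\ge0.$$
By induction, $Q(Y_\ell)\ge|\Delta_m|^2/2$ for all $m\le\ell\le\sigma$. Hence $|\Delta_\ell|\ge P_\ell|\Delta_m|/2\ge P_\ell\gamma_m/2$ at these times.

Now $P_{n^+}\ge cn^2$, so $P_{n^+}\gamma_m/2$ exceeds the diameter of $\mathcal B$ for large $n$. Thus $\sigma\le n^+$, which proves (15).

**Step 3: escape with probability bounded below.** We show that there is $c_2>0$ such that, for large $n$, on $\{W_n\in B(w_*,\delta)\}$,
$$\mathbb P\big(W_\ell\notin\mathcal B\text{ for some }\ell\in[n,n^+]\ \big|\ \mathcal F_n\big)\ge c_2.\tag{16}$$

Let $(v,0)$ be a unit eigenvector of $A$ for $\lambda$. Since $d\ge2$, for a small $c_1>0$ each vector $c_1q_{*r}^\alpha v^r$ is a sum $u_1^r+u_2^r$ of two Euclidean unit vectors.

Fix an integer $J$ and put $m=n+2kJ$. Let $E_\pm$ be the event that between times $n$ and $m$ the centers move in cyclic order, center $r$ moving alternately in directions within $\delta$ of $\pm u_1^r$ and of $\pm u_2^r$. On $\mathcal B$ the centers are uniformly separated and $f$ is bounded below near them. So both events have conditional probability at least some $c(J,\delta)>0$.

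On $E_\pm$, for large $n$,
$$X_m-X_n=J\gamma_n\big(\pm c_1v+O(\delta)\big),$$
with an implied constant independent of $J$. The counts $N_m$ are the same on both events. Choose $\delta$ small and then $J$ large. Every state $w$ reached on $E_+$ and every state $w'$ reached on $E_-$ then satisfy the hypotheses of (15). Hence $\pi\ge1/4$ at all states reached on one of the two events. This proves (16), with $c_2=c(J,\delta)/4$.

**Step 4: counting the visits.** Start from a time after which (16) holds. Let $n_1$ be the first visit to $B(w_*,\delta)$, and let $n_{i+1}$ be the first visit at or after $n_i^+$. Call the block $[n_i,n_i^+]$ successful if the chain leaves $\mathcal B$ during it. If there are infinitely many blocks, (16) and the martingale law of large numbers show that the proportion of successes is eventually at least $c_2/2$.

During a successful block, $W$ moves by at least $2\delta$. Its component $N_\ell/\ell$ moves by $O((n_i^+-n_i)/n_i)=o(1)$. The martingale part of $X$ converges, and $a_\ell^r\le C\gamma_\ell$ eventually by Theorem 1. So every late successful block satisfies $\sum_{n_i\le\ell<n_i^+}\gamma_\ell|\nabla g(X_\ell)|\ge c$. By the Cauchy–Schwarz inequality,
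$$\sum_{n_i\le\ell<n_i^+}\gamma_\ell|\nabla g(X_\ell)|^2\ge\frac c{\log n_i}.$$
The series $\sum_\ell\gamma_\ell|\nabla g(X_\ell)|^2$ converges by Lemma 2. Thus only $O(\log n)$ successful blocks start before time $n$, and hence only $O(\log n)$ blocks in all. The number of visits to $B(w_*,\delta)$ up to time $n$ is therefore $O(n^\alpha\log^2n)$.

Finally, cover the compact set
$$\{x\in\mathcal S:\operatorname{dist}(x,\mathcal S_+)\ge\varepsilon\}\times[p_*/2,1]^k$$
by finitely many such open balls. By Theorem 1, $W_\ell$ lies in their union at every sufficiently late time with $\operatorname{dist}(X_\ell,\mathcal S_+)\ge\varepsilon$. It suffices to consider rational $\varepsilon$, so the theorem follows. ∎

### A.5 Proof of Theorem 3

The case $\nu>1$ follows from Theorem 1. Let $\nu<1$. After a translation, $f$ is proportional to $(\nu+q)^{-(d+\nu)/2}$, where $q$ is a positive definite quadratic form.

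**Step 1: $g$ is bounded below on $\mathcal S$.** Choose $B$ with $\mathbb P(|Z|>B)\le1/(4k)$. Let $x\in\mathcal S$, and take $r$ with $p_r(x)\ge1/k$. If $|x^r|\ge3B$, then
$$\Big\langle\nabla_rg(x),\frac{x^r}{|x^r|}\Big\rangle\ge\frac12\cdot\frac3{4k}-\frac1{4k}>0,$$
which is impossible. So $|x^r|<3B$, and the bounded function $m_x(z)=\min_j|z-x^j|-|z|$ is at most $3B$.

We have $\langle z,\nabla f\rangle=-(d+\nu)f+\varphi$, where $\varphi=\nu(d+\nu)f/(\nu+q)$ is nonnegative and integrable. Differentiating $g(tx)=t^{d+1}\int m_x(z)f(tz)\,dz$ at $t=1$ gives
$$0=(1-\nu)g(x)+\int m_x\varphi\le(1-\nu)g(x)+3B\int\varphi.$$
Hence $g\ge-C_0$ on $\mathcal S$, for some constant $C_0$.

**Step 2: escape.** Take $x\in\mathcal D$ with $x^1=0$ and $x^2=te$, where $|e|=1$ and $t$ is large. Then
$$g(x)\le-\frac t2\,\mathbb P\big(|Z-te|\le t/4\big)\le-ct^{1-\nu}.$$
So the open set $\{x\in\mathcal D:g(x)<-C_0-2\}$ is nonempty. By Lemma 3, $\limsup g(X_n)\le-C_0-1$ with positive probability. By Lemma 2 and Step 1, $(X_n)$ is almost surely unbounded on this event. ∎

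### A.6 Proofs of the results of Section 4

**Proof of Theorem 4.** Put $\Delta_n=X_n-x_*$. Choose $\delta$ such that the closed ball of radius $2\delta$ around $x_*$ lies in $\mathcal D$ and, on this ball,
$$c|x-x_*|^2\le g(x)-g(x_*)\le C|\nabla g(x)|^2.$$

**Step 1: $\mathbb P(E_*)>0$.** Choose $\varepsilon<\delta$ such that $g>g(x_*)+2\varepsilon$ on the annulus $\delta\le|x-x_*|\le2\delta$. Apply Lemma 3 to
$$O=\{x:|x-x_*|<\delta,\ g(x)<g(x_*)+\varepsilon\}.$$
With positive probability the trajectory reaches $O$ and afterwards can neither enter the annulus nor jump over it. By Lemma 2 it then converges to $x_*$, the only stationary point in the ball.

**Step 2: a rate.** For large $m$, let $\tau_m$ be the first $n\ge m$ at which $|\Delta_n|>\delta$ or $\min_rN_n^r<p_*n/2$. The events $\{\tau_m=\infty\}$ increase with $m$. By Theorem 1, their union contains $E_*$ up to a null set. It is thus enough to prove the expansion on $\{\tau=\infty\}$, for a fixed $\tau=\tau_m$.

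Before $\tau$ we have $a_n^r\le C\gamma_n$. By (7), the sequence $v_n=\mathbb E[g(X_n)-g(x_*);\tau>n]$ satisfies $v_{n+1}\le(1-c\gamma_n)v_n+C\gamma_n^2$. Since $\alpha<1$, we have $\gamma_n-\gamma_{n+1}=o(\gamma_n^2)$, and induction gives $v_n\le C\gamma_n$. Hence
$$\mathbb E[|\Delta_n|^2;\tau>n]\le Cn^{-\alpha}.\tag{17}$$

**Step 3: the ordinary average.** By (1) and summation by parts,
$$\sum_{\ell=m}^nG_r(X_\ell,Z_\ell)=\frac{\Delta_m^r}{a_m^r}-\frac{\Delta_{n+1}^r}{a_n^r}+\sum_{\ell=m+1}^n\Delta_\ell^r\Big(\frac1{a_\ell^r}-\frac1{a_{\ell-1}^r}\Big).$$
On $\{\tau=\infty\}$, the last bracket lies between $0$ and $C\ell^{\alpha-1}$. By (17), the right side is $O_P(n^{\alpha/2})=o_P(\sqrt n)$.

On the other hand, write
$$G(X_\ell,Z_\ell)=G(x_*,Z_\ell)+H\Delta_\ell+\big(\nabla g(X_\ell)-H\Delta_\ell\big)+\xi_\ell.$$
The $\xi_\ell$ are martingale differences. By (11), their conditional second moments are at most $C|\Delta_\ell|$ before $\tau$, so their sum is $o_P(\sqrt n)$.

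Choose $b\in(1/\alpha,2)$. By (12), the term in parentheses is $O(|\Delta_\ell|^b)$. By (17), its sum is $O_P(n^{1-\alpha b/2})=o_P(\sqrt n)$. Therefore
$$H\sum_{\ell\le n}\Delta_\ell=-\sum_{\ell\le n}G(x_*,Z_\ell)+o_P(\sqrt n).\tag{18}$$

**Step 4: the average within each cluster.** Write $I_\ell^r=I_r(Z_\ell;X_\ell)$. Center $r$ moves only when $I_\ell^r=1$, so (2) gives
$$N_{n+1}^r(\bar X_{n+1}^r-x_*^r)=\Delta_{n+1}^r+\sum_{\ell\le n}I_\ell^r\Delta_\ell^r.$$
Decompose
$$I_\ell^r=p_r(x_*)+\big(p_r(X_\ell)-p_r(x_*)\big)+\big(I_\ell^r-p_r(X_\ell)\big).$$
By (11) and (17), the second term contributes $O_P(n^{1-\alpha})$ to the sum. The third contributes a martingale of size $O_P(n^{(1-\alpha)/2})$. Both are $o_P(\sqrt n)$.

By (8), $N_n^r/n\to p_r(x_*)$ on $E_*$. With (18), this proves the expansion in (4). The central limit theorem for independent identically distributed vectors remains valid conditionally on any fixed event of positive probability (Rényi, 1958). This gives the limit law.

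**Step 5: the batch estimator.** We use Theorem 5.23 of van der Vaart (1998). It applies to a loss that is Lipschitz in the parameter, with a square integrable constant, and almost surely differentiable at the minimizer. The expected loss must have a second order expansion there with nonsingular Hessian. The error of any consistent sequence of empirical minimizers then equals minus the inverse Hessian times the empirical mean of the gradients, up to $o_P(n^{-1/2})$.

These conditions hold for the $1$-Lipschitz loss $\min_r|z-x^r|-|z|$. Consistency of $\hat x_n$ follows from the uniform law of large numbers on the ball. So $\hat x_n$ has the expansion in (4), and $\bar X_n-\hat x_n=o_P(n^{-1/2})$ on $E_*$. ∎

**Proof of Corollary 1.** The Hessian is positive definite at each point of $\mathcal S_+$. These points are therefore isolated in $\mathcal S$, and they are exactly the local minimizers in $\mathcal D$. As $\mathcal S_+$ is compact, it is finite.

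By Theorem 2, some $x_*\in\mathcal S_+$ is a limit point of $(X_n)$. Since $\operatorname{dist}(X_n,\mathcal S)\to0$ and the steps tend to $0$, we get $X_n\to x_*$. Every count tends to infinity, so $\bar X_n\to x_*$ too. Theorem 4 gives the rest. ∎

**Proof of Proposition 1.** We may assume that $\varepsilon$ is small. Take a sequence of smooth compactly supported functions with zero integral that is dense among the integrable functions with zero integral. Multiply its terms by positive constants so that
$$|\varphi_i|+(1+|z|)|\nabla\varphi_i|\le\varepsilon2^{-i}f.$$
Then $f_t$ satisfies (H1) and (H3). It satisfies (H2) with $\kappa/2$, because $|z||\nabla f|\ge f$ for $|z|\ge R_0$.

For $x\in\mathcal D$, the vectors $\int G(x,z)\varphi_i(z)\,dz$ span $\mathbb R^{dk}$. Indeed, if $b$ is orthogonal to all of them, then $\langle b,G(x,\cdot)\rangle$ is almost everywhere constant. Near $x^r$ this function equals $\langle b^r,x^r-z\rangle/|x^r-z|$, which forces $b^r=0$.

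Finitely many of these vectors therefore span $\mathbb R^{dk}$ throughout a neighborhood of $x$. Fix all other coordinates of $t$, and let $g_t$ be the criterion of $f_t$. On this neighborhood, $(x,t)\mapsto\nabla g_t(x)$ is affine in $t$, is $C^1$ by Lemma 5, and is a submersion. Its zero set is a $C^1$ manifold whose dimension is the number of free coordinates of $t$.

The critical points of the projection of this manifold on $t$ are the pairs at which the Hessian of $g_t$ is singular. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, their image is a null set. Fubini's theorem and a countable cover of $\mathcal D$ complete the proof. ∎
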